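# Conditionally Independent Copies in Partial Information Decomposition: Indistinguishable Systems and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Clark, and Raviv obtain closed-form information atoms by adjoining conditionally independent copies of the sources and taking Shannon entropies. Their measures are additive, but their synergy can be negative. We determine how much can be gained by iterating this construction. We consider finite-alphabet variables and any fixed finite sequence of copy steps, chosen independently of the distribution and its alphabets. First, we construct two systems with two sources on which all the resulting entropies are identical, although every nonnegative additive decomposition finds almost only unique information in one and almost none in the other. Second, we show that an additive function of these entropies can keep the four atoms above $-\gamma_r,-\gamma_1,-\gamma_2,-\gamma_s$ times the total information, for given nonnegative constants, if and only if the constants sum to at least one. Formulas that use no copies already attain this bound. Finally, for $N$ sources, every additive formula of this kind that obeys the two elementary bounds satisfied by the total synergistic effect comes arbitrarily close to $-(N-1)$ times the total information.

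## I. Introduction

Partial Information Decomposition (PID), due to Williams and Beer [1], divides the information that several sources carry about a target into redundant, unique, and synergistic atoms. For two sources, the decomposition of Bertschinger *et al.* [2] is nonnegative, continuous, and additive over independent systems [3]. Its definition, however, involves an optimization over distributions.

Lyu, Clark, and Raviv [4] avoid optimization. They draw a copy $S_1'$ of $S_1$ that is conditionally independent of $S_2$ given the target, and take $I(S_1';S_2)$ as the redundancy. Their multivariate measures, and their later Gaussian estimators [5], rest on the same operation. The resulting synergy can be negative, as it is in their Ising experiments.

It is natural to try to repair this with more copies. One can copy over a source, over a source together with the target, or over earlier copies. This is the operation that Zhang and Yeung [6] used to prove a non-Shannon information inequality, and its iterates give many more [7]. It also reveals structure that the original entropies miss. The dyadic and triadic distributions of James and Crutchfield [8] have the same seven entropies, yet the single copy in [4] assigns them redundancies of zero and one bit.

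We show that, in the worst case, no fixed number of copies helps. We make three contributions.

*(i)* For every finite sequence of copy steps on two sources, we construct a pair of systems that it cannot distinguish. Under every nonnegative additive PID, their atoms approximate any two prescribed nonnegative decompositions of the same mutual informations (Theorem 1). The example of [8], which is the closest earlier result, is an instance with no copy steps.

*(ii)* We find exactly which linear lower bounds on the four atoms an additive formula in these entropies can guarantee (Theorem 2). Among such formulas with nonnegative redundant and unique information, the formula of [4] is optimal.

*(iii)* We prove sharp limits for synergy measures that are defined without a lattice (Corollary 3 and Theorem 3).

The no-go theorems in [9–11] concern which axioms can hold together. Here the axioms are satisfiable, by [2], and the obstruction lies in the means of computation. The form of Theorem 1 follows [4, 12], where two systems have equal atoms and different mutual information. Our two systems have equal entropies and different atoms.

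Section II defines copy formulas. Section III constructs the indistinguishable systems, Section IV derives the lower bounds, and Section V discusses their scope. The longer proofs are in the appendices.

## II. Decompositions and Copy Formulas

A *system* $P$ is a joint distribution of sources $S_1,\dots,S_N$ and a target $T$ on finite alphabets. Logarithms are in base 2, and we write
$$I_i=I(S_i;T),\qquad I_*=I(S_1,\dots,S_N;T).$$
The product $P\otimes Q$ is formed by sampling $P$ and $Q$ independently and pairing corresponding variables. A real function $\Phi$ of systems is *additive* if $\Phi(P\otimes Q)=\Phi(P)+\Phi(Q)$.

A two-source PID consists of four functions satisfying
$$\mathrm{Red}+\mathrm{Un}_1=I_1,\qquad \mathrm{Red}+\mathrm{Un}_2=I_2,\qquad \mathrm{Red}+\mathrm{Un}_1+\mathrm{Un}_2+\mathrm{Syn}=I_*. \tag{1}$$
It is *nonnegative*, or *additive*, if all four atoms are. We index the atoms by $r,1,2,s$, in this order.

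**Definition 1 (Copy scheme).** Start from the list $(S_1,\dots,S_N,T)$. A *copy step* specifies two subsets $A,C$ of the current list. It appends variables $A'$ such that $(A',C)$ has the law of $(A,C)$, and $A'$ is conditionally independent of the current list given $C$. A *copy scheme* is a fixed finite sequence of steps. Its *entropy vector* $v(P)$ records the joint entropies of all subsets of the final list.

**Definition 2 (Copy formula).** A *copy formula* is a quantity $\Phi(P)=f(v(P))$, where $v$ is the entropy vector of some copy scheme and $f$ is an arbitrary function.

The function $f$ may involve minima, ratios, or case distinctions, and need not be continuous. For each fixed $N$, all the measures proposed in [4] are copy formulas.

For a finite measure $\mu$ on pairs $(c,x)$, where $c$ is the value of $C$, put
$$\mathsf D_C\mu(c,x,x')=\frac{\mu(c,x)\,\mu(c,x')}{\mu(c)},$$
with value zero when $\mu(c)=0$. This is the step that copies the whole list over $C$. The next two lemmas are proved in Appendix A.

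**Lemma 1 (Regularity).** We have $\|\mathsf D_C\mu-\mathsf D_C\mu'\|_1\le3\|\mu-\mu'\|_1$. For every scheme, $v(P\otimes Q)=v(P)+v(Q)$. On fixed alphabets, $v$ is continuous, and it is real analytic at strictly positive distributions.

**Lemma 2 (Cancellation).** Fix a copy scheme.

(a) There is a constant $B$ such that, for all systems $P,Q$, there are systems $P',Q'$ with
$$v(P\otimes P')=v(Q\otimes Q'),\qquad I_*(P')+I_*(Q')\le B\,\bigl(1+\|v(P)-v(Q)\|\bigr).$$

(b) If $\Phi=f\circ v$ is additive and $|\Phi|\le KI_*$ for some constant $K$, then $\Phi$ is a linear function of $v$.

## III. Two-Source Systems That Copies Cannot Distinguish

### A. The indistinguishability theorem

Equations (1) leave one degree of freedom, in the direction $(1,-1,-1,1)$. Our main result says that no copy scheme removes any of this freedom in the worst case.

**Theorem 1 (Indistinguishable systems).** Fix a two-source copy scheme and $\varepsilon>0$. Let $\alpha,\beta$ be probability vectors on $\{r,1,2,s\}$ whose difference is a multiple of $(1,-1,-1,1)$. There are systems $\hat P,\bar P$ with $I_*>0$ such that:

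(i) $v(\hat P)=v(\bar P)$;

(ii) for every nonnegative additive PID, the vector $(\mathrm{Red},\mathrm{Un}_1,\mathrm{Un}_2,\mathrm{Syn})/I_*$ is within $\varepsilon$ of $\alpha$ on $\hat P$ and within $\varepsilon$ of $\beta$ on $\bar P$, in each coordinate.

The extreme case is $\alpha=(\tfrac12,0,0,\tfrac12)$ and $\beta=(0,\tfrac12,\tfrac12,0)$.

### B. Four systems and Euler's formula

We build four systems, one for each atom. The sources are the two ends of a random edge in a graph of large girth. The target holds $n$ bits about one of four objects: a cluster containing the edge, its first end, its second end, or the edge itself. A copy scheme will explore only a forest in this graph, and every forest satisfies
$$\#\text{components}+\#\text{edges}=\#\text{vertices}. \tag{2}$$

Suppose the scheme has $L$ steps, and put $k=2^{L+2}$ and $d=k^2+k$. For an integer $j\to\infty$, put
$$n=j^2,\qquad q=2^j.$$
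Let $\mathbb K$ be the field with $2^{(k^2+1)n}$ elements, which contains $\mathbb F_q$. All implied constants may depend on the scheme.

*The graph.* A *label* is a pair $\ell=(a,b)\in\mathbb F_q^d\times\mathbb K$. Choose a group $\Gamma$ of order $2^{O(n)}$ with elements $\omega_\ell$ such that distinct reduced words of length at most $k$ in the $\omega_\ell^{\pm1}$ have distinct values. Appendix B gives such a group. Put
$$G=\mathbb K\times\mathbb K^d\times\Gamma,\qquad \sigma_\ell=(0,\,ba,\,\omega_\ell)\in G,$$
where the first two factors are additive groups.

*The clusters.* For $g\in\mathbb F_q^d$, define $\chi_g(x_0,x,\omega)=x_0+g\cdot x$. Then
$$\chi_g(u\sigma_\ell)=\chi_g(u)+b\,(g\cdot a). \tag{3}$$

*The hash functions.* Let $\mathcal H$ be a $k$-wise independent family of $2^{O(n)}$ functions from $\mathbb K\sqcup G\sqcup G^2$ to $\mathbb F_2^n$. For example, embed the domain in a binary field of size $2^{O(n)}$, and compose the polynomials of degree less than $k$ with a fixed linear map onto $\mathbb F_2^n$.

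*The systems.* Draw $S_1\in G$, $\ell=(a,b)$, $g\in\mathbb F_q^d$, and $h\in\mathcal H$ independently and uniformly. Set
$$S_2=S_1\sigma_\ell,\qquad T=(g,h).$$
The system $P_n^x$ is obtained by conditioning on $g\cdot a=0$ and $h(O)=0$, where $O$ is given below.

| $x$ | Object $O$ | Limit of $(I_1,I_2,I_*)/n$ |
|---|---|---|
| $r$ | $\chi_g(S_1)$, which equals $\chi_g(S_2)$ | $(1,1,1)$ |
| $1$ | $S_1$ | $(1,0,1)$ |
| $2$ | $S_2$ | $(0,1,1)$ |
| $s$ | $(S_1,S_2)$ | $(0,0,1)$ |

The condition $g\cdot a=0$ costs only about $\log q=o(n)$ bits. Its purpose is that an edge resampled without access to $T$ almost always leaves the cluster.

**Lemma 3 (Euler relation).** The limits in the table hold, and
$$v(P_n^r)+v(P_n^s)-v(P_n^1)-v(P_n^2)=o(n). \tag{4}$$

The proof is in Appendix B. Three ingredients are borrowed. The group comes from the large-girth construction of Margulis [13]. The clusters resemble the poorly expanding sets of the rank-one matrix graph [14]. The bookkeeping by closed sets and gluing is modeled on the theory of sparse random graphs and on Hrushovski's amalgamation [15, 16].

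### C. Proof of Theorem 1

For a nonnegative PID, Eq. (1) and the table force atom $x$ of $P_n^x$ to be $n+o(n)$ and the other three atoms to be $o(n)$. For example, on $P_n^r$ both $\mathrm{Syn}+\mathrm{Un}_2=I_*-I_1$ and $\mathrm{Syn}+\mathrm{Un}_1=I_*-I_2$ are $o(n)$. These errors are uniform over all nonnegative PIDs.

The admissible pairs $(\alpha,\beta)$ form a rational polytope, so we may assume that both vectors are rational, with common denominator $m$. Let
$$P=\bigotimes_x (P_n^x)^{\otimes m\alpha_x},\qquad Q=\bigotimes_x (P_n^x)^{\otimes m\beta_x}.$$
By additivity, their atoms are $mn\alpha+o(n)$ and $mn\beta+o(n)$. By (4), $v(P)-v(Q)=o(n)$.

Lemma 2(a) supplies $P',Q'$ with $I_*=o(n)$, and therefore with all atoms $o(n)$. Take $\hat P=P\otimes P'$ and $\bar P=Q\otimes Q'$ for large $n$. ∎

**Corollary 1 (Approximation).** Let $\mathrm{Red}$ belong to a nonnegative additive two-source PID, such as that of [2]. Every copy formula $\Phi$, additive or not, satisfies
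$$\sup_{P:\,I_*>0}\frac{|\Phi-\mathrm{Red}|}{I_*}\ge\frac14 .$$
A formula with no copy steps attains equality.

*Proof.* In the extreme case of Theorem 1, $\Phi$ and $I_*$ take the same values on both systems, while the redundancies differ by at least $(\frac12-2\varepsilon)I_*$.

Conversely, $\mathrm{Red}$ lies between $\max(0,I_1+I_2-I_*)$ and $\min(I_1,I_2)$. This interval has length $\min(I_1,I_2,I_*-I_1,I_*-I_2)\le I_*/2$, so its midpoint has error at most $I_*/4$. ∎

## IV. Sharp Bounds on Negative Atoms

### A. Two sources

Theorem 1 implies that no nonnegative additive PID is given by copy formulas. The next theorem says exactly how close one can come.

**Theorem 2 (Attainable lower bounds).** Let $\gamma_r,\gamma_1,\gamma_2,\gamma_s\ge0$. There is an additive copy formula $\mathrm{Red}$ whose atoms, defined by (1), satisfy
$$\mathrm{Red}\ge-\gamma_rI_*,\quad \mathrm{Un}_1\ge-\gamma_1I_*,\quad \mathrm{Un}_2\ge-\gamma_2I_*,\quad \mathrm{Syn}\ge-\gamma_sI_* \tag{5}$$
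on all two-source systems if and only if
$$\gamma_r+\gamma_1+\gamma_2+\gamma_s\ge1 .$$
In that case, a formula with no copy steps suffices.

*Proof.* Suppose (5) holds. Then $-\gamma_rI_*\le\mathrm{Red}\le(1+\gamma_1)I_*$, so $\mathrm{Red}$ is linear in $v$ by Lemma 2(b). By (4),
$$\mathrm{Red}(P_n^r)+\mathrm{Red}(P_n^s)-\mathrm{Red}(P_n^1)-\mathrm{Red}(P_n^2)=o(n).$$
Using (1) and the table, this becomes
$$\mathrm{Syn}(P_n^r)+\mathrm{Red}(P_n^s)+\mathrm{Un}_2(P_n^1)+\mathrm{Un}_1(P_n^2)=-n+o(n).$$
By (5), the left side is at least $-(\gamma_r+\gamma_1+\gamma_2+\gamma_s)\,n+o(n)$. This proves necessity.

For sufficiency, decrease the constants until they sum to one, and set
$$\mathrm{Red}=(\gamma_r+\gamma_2)I_1+(\gamma_r+\gamma_1)I_2-\gamma_rI_* .$$
Since $0\le I_1,I_2\le I_*$, it is enough to check (5) on the four extreme rays of this cone:

| $(I_1,I_2,I_*)$ | $(\mathrm{Red},\mathrm{Un}_1,\mathrm{Un}_2,\mathrm{Syn})$ |
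|---|---|
| $(1,1,1)$ | $(1-\gamma_s,\ \gamma_s,\ \gamma_s,\ -\gamma_s)$ |
| $(1,0,1)$ | $(\gamma_2,\ 1-\gamma_2,\ -\gamma_2,\ \gamma_2)$ |
| $(0,1,1)$ | $(\gamma_1,\ -\gamma_1,\ 1-\gamma_1,\ \gamma_1)$ |
| $(0,0,1)$ | $(-\gamma_r,\ \gamma_r,\ \gamma_r,\ 1-\gamma_r)$ |

Each row satisfies (5). ∎

The axioms used in [4] imply $0\le\mathrm{Red}\le\min(I_1,I_2)$, which is the case $\gamma_r=\gamma_1=\gamma_2=0$.

**Corollary 2.** Every additive two-source copy formula with $0\le\mathrm{Red}\le\min(I_1,I_2)$ has $\inf \mathrm{Syn}/I_*=-1$.

*Proof.* We have $\mathrm{Syn}\ge I_*-I_1-I_2\ge-I_*$, and Theorem 2 excludes every $\gamma_s<1$. ∎

Thus the worst-case synergy of the one-copy formula in [4] cannot be improved within this class.

### B. Synergy measures without a lattice

Ref. [4] also proposes to define synergy on its own, without requiring (1). Its bound for synergy (Axiom 6 there) reads $\Phi\le I_*-\max(I_1,I_2)$ for two sources. Dropping (1) does not remove the obstruction.

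**Corollary 3.** Let $0\le\gamma\le1$, and let $\Phi$ be an additive two-source copy formula with
$$-\gamma I_*\le\Phi\le I_*-\max(I_1,I_2).$$
There is a sequence of systems with $(I_1+I_2)/I_*\to0$ and $\limsup\Phi/I_*\le\gamma$. The constant $\gamma$ in this conclusion is optimal.

*Proof.* By Lemmas 2(b) and 3,
$$\Phi(P_n^s)=\Phi(P_n^1)+\Phi(P_n^2)-\Phi(P_n^r)+o(n)\le\gamma n+o(n).$$
The formula $\Phi=\gamma(I_*-I_1-I_2)$ shows optimality. ∎

In particular, a nonnegative measure of this kind reports a vanishing fraction of synergy on some systems in which each source alone carries a vanishing fraction of the information.

For $N$ sources, the *total synergistic effect* of [4] is $\mathrm{TSE}=I_*-I(S_1',\dots,S_N';T)$, where the copies are conditionally independent given $T$. It satisfies
$$I_*-\sum_i I_i\ \le\ \Phi\ \le\ I_*-\max_i I_i \tag{6}$$
with $\Phi=\mathrm{TSE}$.

**Theorem 3 (Any number of sources).** Let $N\ge2$. Every additive $N$-source copy formula satisfying (6) has $\inf\Phi/I_*=-(N-1)$, even over strictly positive distributions of binary variables.

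The proof, in Appendix C, uses Lemma 2(b) and a second-order expansion.

## V. Discussion

### A. Summary of contributions

A single conditionally independent copy separates the dyadic distribution from the triadic one. Nevertheless, every finite scheme has its own dyadic-like and triadic-like pair that it cannot separate. For two sources, copies therefore improve neither the worst-case approximation of a nonnegative additive PID nor the lower bounds (5) that an additive formula can guarantee. The negative synergy in [4] is shared by every additive copy formula that obeys the same axioms.

### B. Limitations and future work

These are worst-case results. The systems in Theorem 1 have very large alphabets that depend on the scheme, and copies may well be informative on small or structured systems.

Our definition does not cover schemes that grow with the alphabet, infinite limits of schemes, Rényi entropies, or maximum-entropy distributions under cyclic marginal constraints such as those of [17]. For three or more sources, we do not know whether copies can improve any worst-case bound of the type (5) over formulas that are linear in the original mutual informations.

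## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Define conditional laws arbitrarily on null events. Then
$$\mathsf D_C\mu-\mathsf D_C\mu'=(\mu-\mu')(c,x)\,\mu(x'|c)+\mu'(c,x)\,\bigl[\mu(x'|c)-\mu'(x'|c)\bigr].$$
The first term has norm $\|\mu-\mu'\|_1$. The second has norm
$$\sum_{c,x'}\bigl|\mu'(c)\mu(x'|c)-\mu'(c,x')\bigr|\le\sum_c|\mu'(c)-\mu(c)|+\|\mu-\mu'\|_1\le2\|\mu-\mu'\|_1 .$$
This proves the Lipschitz bound. Continuity follows, since every copy step is a marginal of $\mathsf D_C$.

Copy steps commute with products, so $v$ is additive. For strictly positive $P$, induction on the steps shows that the final law has a fixed support, on which its entries are positive rational functions of $P$. Hence $v$ is analytic there. ∎

*Proof of Lemma 2.* Let $W$ be the linear span of all vectors $v(P)$. It has finite dimension $p$, so it is spanned by systems on one common choice of alphabets. Let $\Delta$ be the simplex of these systems.

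The directional derivatives of $v$ at interior points of $\Delta$ span $W$. Otherwise, some nonzero linear functional on $W$ would be constant on the image of the interior, hence on $v(\Delta)$. The constant would be zero, because a point mass has $v=0$. This is a contradiction.

Choose interior points $P_1,\dots,P_p$ and directions $D_1,\dots,D_p$ whose derivatives form a basis of $W$. For small $\theta\in\mathbb R^p$, put
$$R_\theta=\bigotimes_{i=1}^p(P_i+\theta_iD_i).$$
By the inverse function theorem, the vectors $v(R_\theta)-v(R_0)$ cover a ball of some radius $\eta>0$ about the origin of $W$. The $R_\theta$ share their alphabets, so $I_*(R_\theta)\le B_0$ for a constant $B_0$.

(a) Put $m=\lfloor\|v(P)-v(Q)\|/\eta\rfloor+1$. Choose $\theta$ with $v(R_\theta)-v(R_0)=(v(P)-v(Q))/m$. Then $P'=R_0^{\otimes m}$ and $Q'=R_\theta^{\otimes m}$ have the required properties.

(b) Define $\lambda\bigl(v(P)-v(Q)\bigr)=\Phi(P)-\Phi(Q)$. This is well defined: if $v(P)-v(Q)=v(P')-v(Q')$, then $v(P\otimes Q')=v(P'\otimes Q)$, and so $\Phi(P)+\Phi(Q')=\Phi(P')+\Phi(Q)$.

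The domain of $\lambda$ is a subgroup of $W$ containing a ball, so it is all of $W$. The map $\lambda$ is additive and is bounded by $2KB_0$ on that ball, so it is linear. Taking $Q$ to be a point mass gives $\Phi=\lambda\circ v$. ∎

## Appendix B: Proof of Lemma 3

**Step 1: The group.** The matrices $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $A^{\mathsf T}$ freely generate a free subgroup of $SL_2(\mathbb Z)$ (Sanov's theorem; see [13]). Let $D=2^{O(n)}$ be the number of labels. The conjugates
$$A^iA^{\mathsf T}A^{-i}=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad 1\le i\le D,$$
therefore also generate freely. A word of length at most $k$ in these matrices and their inverses has entries of absolute value at most $(16D^2)^k$. Distinct reduced words of such length thus remain distinct modulo $M=2(16D^2)^k+1$. Take $\Gamma=SL_2(\mathbb Z/M)$.

**Step 2: Patterns and their measures.** A *pattern* $F$ consists of:

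- a forest whose vertices have type 1 or 2, with every edge joining different types;
- a finite set of *targets*;
- for each target $t$, a subgraph $M_t$ of the forest.

All patterns below have at most $k$ vertices and at most $k$ targets.

A *configuration* assigns a pair $(g_t,h_t)\in\mathbb F_q^d\times\mathcal H$ to each target and an element $u_y\in G$ to each vertex $y$. For every edge $e$ from a type-1 vertex $y$ to a type-2 vertex $y'$, we require $u_{y'}=u_y\sigma_{\ell_e}$ for some label $\ell_e=(a_e,b_e)$. This label is unique.

Let $\nu_F$ be the uniform law on configurations. For any choice of one root in each tree, the root values, edge labels, and target values are independent and uniform under $\nu_F$.

Fix $x\in\{r,1,2,s\}$. The *objects* of a target $t$, and their *values*, are as follows.

- For $x=r$: the components of $M_t$, with value $\chi_{g_t}(u_y)$ at a representative vertex $y$.
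- For $x=1,2$: the vertices $y$ of $M_t$ of type $x$, with value $u_y$.
- For $x=s$: the edges $(y,y')$ of $M_t$, with value $(u_y,u_{y'})$.

Define the measure $\mu_F=w_F\,\nu_F$, where
$$w_F=\prod_t\Bigl[\ \prod_{e\in M_t}q\,\mathbf 1\{g_t\cdot a_e=0\}\ \prod_{e\notin M_t}\mathbf 1\{g_t\cdot a_e\ne0\}\prod_{\text{objects }o\text{ of }t}2^n\,\mathbf 1\{h_t(\mathrm{val}\,o)=0\}\Bigr]. \tag{B1}$$
By (3), $w_F$ does not depend on the choice of representatives. We call the factors in the middle product *guards*.

Let $F_0$ consist of one edge and one target $t$, with $M_t$ the whole forest. Then $P_n^x$ is the normalization of $\mu_{F_0}$.

**Step 3: The total mass of $\mu_F$ tends to one.** We prove that this also holds when some guards are dropped, provided that:

$(\ast)$ for each $t$, any two components of $M_t$ in the same tree are separated by an edge whose $t$-guard is kept.

Write the weight as $w_1w_2$, where $w_2\le2^{nk^2}$ contains the hash factors and $w_1\le q^{k^2}$ contains the rest. Fix all $a_e$ and $g_t$ so that $w_1\ne0$. Over the random roots and the $b_e$, two distinct objects of the same target have equal values with probability $O(1/|\mathbb K|)$. There are three cases.

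- If the objects lie in different trees, this follows because the first coordinates of the two roots are independent and uniform.
- If they lie in one tree and $x=r$, their values differ by $\sum_e\pm b_e(g_t\cdot a_e)$ along the connecting path. By $(\ast)$ some coefficient is nonzero, so the difference is uniform.
- If they lie in one tree and $x\ne r$, their values differ whenever all $b_e$ are distinct. Indeed, every nontrivial path then spells a nonempty reduced word of length less than $k$.

When each target's objects have distinct values, $w_2$ has mean one over the hash functions. Hence
$$\mathbb E[w_2\mid a,g]=1+O\bigl(2^{nk^2}/|\mathbb K|\bigr)=1+O(2^{-n}).$$

There are fewer than $k$ edges, so the $a_e$ are linearly dependent with probability at most $q^{k-1-d}=q^{-k^2-1}$. This event contributes at most $1/q$ to $\mathbb E w_1$. When the $a_e$ are linearly independent, the products $g_t\cdot a_e$ are independent and uniform, and $w_1$ has mean $(1-1/q)^{\#\text{guards}}$. Thus $\mathbb E w_1\to1$, and the total mass tends to one.

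**Step 4: Marginals and copies over closed sets.** Call a set $C$ of vertices and targets *closed* if its intersection with each tree is connected or empty. For closed $C$, we define two new patterns.

- $F|C$ is the induced pattern on $C$, with $M_t$ restricted to $C$ for each target $t\in C$.
- $F*_CF$ consists of two copies of $F$ glued along $C$. For a target $t\in C$, the new $M_t$ is the union of its two copies. Every other target keeps the subgraph from its own copy.

The glued graph is a forest, since each tree is either glued to its twin along a subtree or left disjoint from it.

Write $\approx$ for equality up to $o(1)$ in $\ell_1$. If $F$ has at most $k/2$ vertices and at most $k/2$ targets, we claim that
$$(\mu_F)_C\approx\mu_{F|C},\qquad \mathsf D_C\,\mu_F\approx\mu_{F*_CF}, \tag{B2}$$
where $(\mu_F)_C$ is the marginal on $C$.

Root each tree that meets $C$ at a vertex of $C$. This shows that both relations hold exactly with $\nu$ in place of $\mu$.

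A component of $M_t$ meets $C$ in a connected or empty set, because both are subtrees. Choose its representative in $C$ whenever possible. Then $w_F=w_{F|C}\,w'$, where $w'$ collects the remaining factors of (B1). Let $w''$ be the same expression on the second copy, and define
$$z(c)=\mathbb E_{\nu_F}[w'\mid C=c],\qquad \mu^*=w_{F|C}\,w'w''\,\nu_{F*_CF}.$$

The measure $\mu^*$ is $\mu_{F*_CF}$ with some guards dropped, namely those between a target outside $C$ and an edge belonging only to the other copy. Condition $(\ast)$ holds, because a path between two vertices of one copy stays in that copy. By Step 3, both measures have mass tending to one. Since $\mu^*\ge\mu_{F*_CF}$ pointwise, $\mu^*\approx\mu_{F*_CF}$.

For $i=0,1,2$, the sums $\sum_c\mu_{F|C}(c)\,z(c)^i$ are the masses of $\mu_{F|C}$, $\mu_F$, and $\mu^*$. All three tend to one, so
$$\sum_c\mu_{F|C}(c)\,\bigl(z(c)-1\bigr)^2\to0 .$$
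Now $(\mu_F)_C=z\,\mu_{F|C}$, and the first relation in (B2) follows by Cauchy–Schwarz.

Also $\mathsf D_C\mu_F=\mu^*/z$ where $z>0$, and both measures vanish where $z=0$. Therefore
$$\|\mathsf D_C\mu_F-\mu^*\|_1=\sum_c\mu_{F|C}(c)\,z(c)\,|z(c)-1|\to0,$$
again by Cauchy–Schwarz. This proves the second relation.

**Step 5: Arbitrary sets.** The *closure* $\bar C$ of a set $C$ adds all vertices on paths between vertices of $C$. Let $E$ be the event that all $b_e$ are distinct. Then
$$\mu_F(E^c)\le q^{k^2}2^{nk^2}\,k^2/|\mathbb K|=k^2\,2^{jk^2-j^2}\to0 .$$

On $E$, take $y,y'\in C$ in the same tree. The $\Gamma$-coordinate of $u_y^{-1}u_{y'}$ is the value of a reduced word of length less than $k$. It determines the labels along the path, and hence all intermediate vertex values. So on $E$, the values on $C$ determine the values on $\bar C$.

Let $\tilde\mu$ be the restriction of $\mu_F$ to $E$. Copying $\tilde\mu$ over $C$ is then the same as copying it over $\bar C$, with each vertex of $\bar C$ equal to its own copy. Lemma 1 and (B2) give
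$$\mathsf D_C\,\mu_F\approx\mathsf D_C\,\tilde\mu=\mathsf D_{\bar C}\,\tilde\mu\approx\mathsf D_{\bar C}\,\mu_F\approx\mu_{F*_{\bar C}F}. \tag{B3}$$

**Step 6: Running the scheme.** We may assume that every step copies the whole list. This adds variables but does not change the joint law of those in the original scheme.

Initially, $P_n^x\approx\mu_{F_0}$ by Step 3. By Lemma 1, (B3), and induction, the following holds after $i$ steps. There is a pattern $F_i$ with at most $2^{i+1}$ vertices and $2^i$ targets, and a map from the list onto its vertices and targets, such that the law of the list is within $o(1)$ of the measure induced by $\mu_{F_i}$. The pattern and the map depend only on the scheme, and not on $x$ or $n$.

**Step 7: Entropies.** Let $U$ be a subset of the final list, and let $\bar U$ be the closure of its image in $F_L$. All alphabets have size $2^{O(n)}$, so an $o(1)$ change in $\ell_1$ changes any entropy by $o(n)$. By Step 5 and Fano's inequality, $H(U)=H(\bar U)+o(n)$. By (B2), the law of $\bar U$ is within $o(1)$ of $\mu_{F_L|\bar U}$.

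Let $Z_U$ be the number of configurations of $F_L|\bar U$, and let $c_U^x$ be its number of objects, summed over targets. By (B1), every point in the support of $\mu_{F_L|\bar U}$ has mass $q^{m}2^{nc_U^x}/Z_U$, for one integer $0\le m\le k^2$. The total mass tends to one and $\log q=o(n)$. Hence, in the system $P_n^x$,
$$H(U)=\log Z_U-n\,c_U^x+o(n). \tag{B4}$$

The number $Z_U$ does not depend on $x$. Each restricted $M_t$ is a forest, so (2) gives
$$c_U^r+c_U^s=c_U^1+c_U^2 .$$
This proves (4).

Finally, apply (B4) to $F_0$. For a nonempty set $A$ of sources, the terms $\log Z_U$ cancel in $H(A)+H(T)-H(A,T)$, leaving $I(A;T)=n\,c^x_{A\cup\{T\}}+o(n)$. Counting objects gives the limits in the table. ∎

## Appendix C: Proof of Theorem 3

The bound $\Phi\ge-(N-1)I_*$ follows from (6). For the converse, put $\Psi=I_*-\Phi$, so that
$$\max_iI_i\le\Psi\le\sum_iI_i\le NI_* .$$
By Lemmas 2(b) and 1, $\Psi$ is analytic at strictly positive distributions.

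Let $S_1,\dots,S_N\in\{\pm1\}$ be independent noisy observations of one fair sign, with pairwise correlation $\rho\in(0,1)$. Their law $p$ is strictly positive. For a function $\phi$ of the sources with $\mathbb E\phi=0$, and small $\delta$, define
$$P_{\delta\phi}(s,t)=p(s)\,\frac{1+\delta\,t\,\phi(s)}2,\qquad t\in\{\pm1\}.$$
Put $y_i=\mathbb E[\phi S_i]$ and $\kappa=(\log e)/2$. Expanding the binary entropy gives
$$I_i=\kappa\delta^2y_i^2+O(\delta^3),\qquad I_*=\kappa\delta^2\,\mathbb E\phi^2+O(\delta^3).$$
Since $\Psi$ is analytic and is $O(\delta^2)$, we have $\Psi=\kappa\delta^2\mathcal Q(\phi)+O(\delta^3)$ for a quadratic form $\mathcal Q$. It satisfies
$$\max_iy_i^2\le\mathcal Q(\phi)\le\sum_iy_i^2 .$$

Thus $\mathcal Q$ is positive semidefinite and vanishes when $y=0$, so it depends only on $y$. The map $\phi\mapsto y$ is onto $\mathbb R^N$, because the $S_i$ are linearly independent and have mean zero. The form $\sum_iy_i^2-\mathcal Q$ on $\mathbb R^N$ is positive semidefinite and vanishes on every coordinate vector. It is therefore zero.

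Taking $\phi=S_1$ gives
$$\lim_{\delta\to0}\frac{\Psi}{I_*}=1+(N-1)\rho^2 .$$
Hence $\Phi/I_*\to-(N-1)\rho^2$. Letting $\rho\to1$ completes the proof. ∎
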